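# ON TRANSVERSALITY IN THE HAMILTONIAN CONDITION FOR THE GENERALIZED BOLZA PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that a strong minimum of a Bolza functional with a locally Lipschitz autonomous integrand and a piecewise linear end point cost need not satisfy the Hamiltonian inclusion together with the usual transversality condition. We then consider integrands that are continuous in the state and obey a one-sided Lipschitz estimate at the optimal velocity. For a Lipschitz, directionally differentiable end point cost we find all compact sets that can replace its limiting subdifferential in the transversality condition for all such problems, in all state dimensions. They are the sets topologically linked with the directional derivative of the cost.

2020 *Mathematics Subject Classification.* 49K05, 49K21, 49J52.

*Key words:* Bolza problem, Hamiltonian inclusion, transversality, linking.

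## 1. Introduction

Our subject is the Hamiltonian necessary condition for a strong minimum of the functional

$$J(x(\cdot))=\ell(Ax(\cdot))+\varphi(x(\cdot))+\int_0^T L(t,x(t),\dot x(t))\,dt$$

over absolutely continuous arcs $x:[0,T]\to\mathbb R^n$. In this formula

- $A$ is a bounded linear operator from $\mathcal C=C([0,T],\mathbb R^n)$ into $\mathbb R^d$, the basic example being the *end point map* $Ax(\cdot)=(x(0),x(T))$;
- $\ell$ is a function on $\mathbb R^d$ and $\varphi$ is a function on $\mathcal C$;
- $L$ is an integrand, not assumed convex in the velocity, with Hamiltonian $H(t,x,p)=\sup_v(\langle p,v\rangle-L(t,x,v))$.

For the end point map, Ioffe [8] gave necessary conditions of two kinds. The Euler–Lagrange and Weierstrass conditions need Lipschitz dependence of $L$ on $x$ only for velocities near the optimal one, and continuity in $x$ is enough for the others. The Hamiltonian inclusion for a nonconvex integrand is obtained under a further assumption, called (H₇) in [8]. It asks for a summable Lipschitz constant common to all velocities needed to convexify $L$ near the optimal arc. Both results have the same transversality condition, stated with the limiting subdifferential of $\ell$.

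What remains of the Hamiltonian condition without (H₇)? We shall see that the adjoint inclusion survives and that the loss occurs in transversality. The limiting subdifferential may contain no multiplier, even when $L$ is locally Lipschitz and $\ell$ is piecewise linear. For Lipschitz, directionally differentiable $\ell$ we characterize the compact sets that always contain one. Clarke's generalized gradient is such a set, and so are some nonconvex sets.

Section 2 states the results and compares them with earlier work. Section 3 prepares what we need on subdifferentials, relaxation and linked sets. Sufficiency of the linking condition is proved in Section 4, and the remaining theorems in Section 5.

**Notation:**

$|\cdot|$ and $|\cdot|_1$ are the Euclidean norm and the sum of the moduli of the coordinates;

$\|\cdot\|$ is the norm of $\mathcal C$ or of its dual, and $\|\cdot\|_1$ the norm of $L^1$;

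$B(x,\varepsilon)$ is a closed ball, and $B^d$ the closed unit ball of $\mathbb R^d$;

$\partial$ and $\partial^\infty$ are the limiting and horizon subdifferentials [12];

$\partial_c$ is Clarke's generalized gradient, which in finite dimension is the closed convex hull of $\partial+\partial^\infty$;

$\sigma_K$ is the support function of $K$.

## 2. Statements of main results

Fix an arc $\bar x(\cdot)$ with $J(\bar x(\cdot))$ finite. We use the following assumptions.

- (A₁) $\varphi$ is Lipschitz near $\bar x(\cdot)$ in $\mathcal C$.
- (A₂) $L$ takes values in $(-\infty,\infty]$ and is measurable with respect to the product of the Lebesgue and Borel $\sigma$-algebras. There is an $\varepsilon_0>0$ such that, for all $t$ and $v$, the restriction of $L(t,\cdot,v)$ to $B(\bar x(t),\varepsilon_0)$ is either finite and continuous or identically $+\infty$.
- (A₃) There is a summable $k(t)\ge0$ such that for almost every $t$ and all $x$ in this ball
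$$L(t,x,\dot{\bar x}(t))\le L(t,\bar x(t),\dot{\bar x}(t))+k(t)|x-\bar x(t)|.$$

The last two hold whenever $L$ is locally Lipschitz and $\bar x(\cdot)$ is Lipschitz.

We call $b\in\mathbb R^d$ a *Hamiltonian multiplier* if there are $\nu\in\partial_c\varphi(\bar x(\cdot))$ and a summable $q(\cdot)$ such that the measure $m=A^*b+\nu+q\,dt$ and the function $p(t)=m([0,t])$ satisfy

$$m([0,T])=0,\tag{1}$$

$$q(t)\in\operatorname{conv}\{q:\ (-q,\dot{\bar x}(t))\in\partial H(t,\cdot,\cdot)(\bar x(t),p(t))\}\quad\text{a.e.}\tag{2}$$

For the end point map and $\varphi=0$ this means that $\dot p=q$ satisfies (2) and $b=(p(0),-p(T-))$. The usual transversality condition is $b\in\partial\ell(A\bar x(\cdot))$. Inclusion (2) implies the fully convexified inclusion

$$(-q(t),\dot{\bar x}(t))\in\partial_cH(t,\cdot,\cdot)(\bar x(t),p(t))\quad\text{a.e.}\tag{3}$$

**Theorem 2.1.** *For $n=25$ there are a locally Lipschitz $L:\mathbb R^n\times\mathbb R^n\to\mathbb R$, a continuous piecewise linear $\ell$ and an affine arc $\bar x(\cdot)$ which is a strong local minimum of*

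$$\ell(x(0),x(1))+\int_0^1L(x(t),\dot x(t))\,dt,$$

*such that no absolutely continuous $p(\cdot)$ satisfies both (3), with $q=\dot p$, and $(p(0),-p(1))\in\partial\ell(\bar x(0),\bar x(1))$.*

To say which sets can take the place of $\partial\ell$ we need a definition. Let $f$ be continuous and positively homogeneous on $\mathbb R^d$, and let $K\subset\mathbb R^d$ be compact. Given $r\ge0$, a pair of continuous mappings $w:B^d\times B^r\to\mathbb R^d$, $u:B^d\times B^r\to\mathbb R^r$ *avoids* $K$ if

- (a) $\langle u(e,y),y\rangle<0$ when $|y|=1$;
- (b) $\langle w(e,y),e\rangle<f(e)$ when $u(e,y)=0$ and $|e|=1$;
- (c) $w(e,y)\notin K$ when $u(e,y)=0$.

We say that $K$ is *linked with* $f$ if no pair avoids it. The case $r=0$ conveys the idea: a continuous $w:B^d\to\mathbb R^d$ with $\langle w(e),e\rangle<f(e)$ on the sphere has to meet $K$. The variable $y$ extends this requirement to multivalued mappings defined by an equation. Simple tests for linking are given in 3.3.

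If $\ell$ is Lipschitz near $\bar a=A\bar x(\cdot)$, let $\ell^+(e)$ and $\ell^-(e)$ be the upper and lower limits of $\lambda^{-1}(\ell(\bar a+\lambda e)-\ell(\bar a))$ as $\lambda\downarrow0$.

**Theorem 2.2.** *Assume (A₁)–(A₃), let $\ell$ be Lipschitz near $\bar a$, and let $\bar x(\cdot)$ be a strong local minimum of $J$. Then every compact set linked with $\ell^+$ contains a Hamiltonian multiplier. The multiplier can be chosen so that only vectors with $|q|\le k(t)$ are used in (2) and the Weierstrass condition holds:*

$$H(t,\bar x(t),p(t))=\langle p(t),\dot{\bar x}(t)\rangle-L(t,\bar x(t),\dot{\bar x}(t))\quad\text{a.e.}$$

**Theorem 2.3.** *Let $\ell$ be Lipschitz near $\bar a=0\in\mathbb R^d$, and let $K$ be a compact set not linked with $\ell^-$. Let $T=1$, and let $Ax(\cdot)$ consist of the first $d$ coordinates of $x(0)$. Then for some $n$ there are a locally Lipschitz autonomous $L$, a convex piecewise linear function $\varphi$ of the end points, and an affine strong local minimum $\bar x(\cdot)$ of $J$ with $A\bar x(\cdot)=0$, such that $K$ contains no Hamiltonian multiplier. This remains true if (2) is weakened to (3).*

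Thus, for Lipschitz and directionally differentiable $\ell$, the relation $b\in K$ is a valid transversality condition for all problems satisfying (A₁)–(A₃) if and only if $K$ is linked with the directional derivative of $\ell$. For convex sets this gives the following.

**Theorem 2.4.** *Assume (A₁)–(A₃), and let $\bar x(\cdot)$ be a strong local minimum of $J$. A multiplier with all the properties listed in Theorem 2.2 can be found*

(i) *in every compact convex $K$ with $\ell^+\le\sigma_K$, in particular in $\partial_c\ell(\bar a)$, if $\ell$ is Lipschitz near $\bar a$;*

(ii) *in the closed convex hull of $\partial\ell(\bar a)$, if $A$ is the end point map, $L$ is finite-valued and $\ell:\mathbb R^{2n}\to(-\infty,\infty]$ is lower semicontinuous.*

Part (ii) covers fixed end points and, more generally, convex $\ell$. For these the usual transversality condition is retained.

Hamiltonian inclusions for problems convex in the velocity can be found in [4, 7, 10]. For nonconvex Lipschitz differential inclusions, Clarke [5] proved the fully convexified inclusion at strong minima. Vinter [15] proved the partially convexified one under a normality assumption, and showed that both may fail at $W^{1,1}$-minima. These necessary conditions, like [8, Theorem 2.4], rest on Lipschitz-type assumptions that control the convexified problem.

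In Theorem 2.1 the minimum is strong and there are no constraints. The example satisfies all assumptions of [8, Theorem 2.2] (see also [9]), so the Euler–Lagrange and Weierstrass conditions do hold with the limiting transversality condition. Hence (H₇) cannot be replaced by those assumptions.

The idea of imposing a Lipschitz condition only at the reference control and treating the other controls by a fixed point argument comes from Łojasiewicz's version of the maximum principle; see Sussmann [13]. Using an example of Bressan [2], Sussmann [14] showed that maximum principles for non-Lipschitz dynamics may fail when transversality is stated with the Clarke or the limiting normal cone to the target. This is the closest precedent of Theorem 2.1 known to us. The obstruction here is of a different kind, since it appears for a finite piecewise linear cost and disappears on passing to Clarke's gradient.

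## 3. Preliminaries

In 3.1, 3.2, Section 4 and 5.3 we assume (A₁)–(A₃) and that $\bar x(\cdot)$ is a strong local minimum. After a translation we may suppose there that $\bar x(t)\equiv0$, $L(t,0,0)=0$, $\ell(0)=\varphi(0)=0$. Reducing $\varepsilon_0$, we also have $J(x(\cdot))\ge0$ for $\|x(\cdot)\|\le\varepsilon_0$.

### 3.1. Subdifferentials

On $B(0,\varepsilon_0)\times\mathbb R^n$ the function $H(t,\cdot,\cdot)$ is lower semicontinuous and

$$H(t,x,p)\ge-k(t)|x|.\tag{4}$$

If $H(t,0,p)=0$, set

$$S(t,p)=\operatorname{conv}\{q:\ |q|\le k(t),\ (-q,0)\in\partial H(t,\cdot,\cdot)(0,p)\},$$

and otherwise set $S(t,p)=\emptyset$. Let $\rho(t,p,\cdot)$ be the support function of $S(t,p)$, equal to $-\infty$ when the set is empty. The pointwise assertions of Theorem 2.2 amount to $q(t)\in S(t,p(t))$ a.e.

**Proposition 3.1.** *For almost every $t$ the function $\rho(t,\cdot,\cdot)$ is upper semicontinuous, and for all $p_0,\xi_0$*

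$$\limsup_{\lambda\downarrow0,\ p\to p_0,\ \xi\to\xi_0}\ -\lambda^{-1}H(t,\lambda\xi,p)\le\rho(t,p_0,\xi_0).\tag{5}$$

*Proof.* We omit $t$. By (4) and lower semicontinuity, the set $\{p:H(0,p)=0\}$ is closed. Hence $S$ has closed graph, and since it is bounded, $\rho$ is upper semicontinuous.

If $H(0,p_0)>0$, the left side of (5) is $-\infty$. Let $H(0,p_0)=0$. We use infimal convolution, a familiar device in this subject (cf. [1]). For $k'>k$ set

$$G(x,p)=\min_{|x'|\le\varepsilon_0,\ p'}\big(H(x',p')+k'|x-x'|+|p-p'|^2\big).$$

This function is finite and locally Lipschitz. By (4) the expression being minimized is at least $(k'-k)|x'|-k'|x|+|p-p'|^2$. So $G(0,p)\ge0=G(0,p_0)$. Moreover, as $(x,p)\to(0,p_0)$, the minimizers satisfy $(x',p')\to(0,p_0)$ and $H(x',p')\to0$.

Suppose $G$ is differentiable at a point $(x,p)$ near $(0,p_0)$. Translating $(x,p)$ and $(x',p')$ simultaneously shows that $\nabla G(x,p)$ is a Fréchet subgradient of $H$ at $(x',p')$. Also $|\nabla_xG|\le k'$ and $\nabla_pG=2(p-p')$. Thus every limit of gradients at $(0,p_0)$ has the form $(-q,0)\in\partial H(0,p_0)$ with $|q|\le k'$. The convex hull of these limits is $\partial_cG(0,p_0)$. Since

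$$-H(\lambda\xi,p)\le G(0,p)-G(\lambda\xi,p),$$

the left side of (5) does not exceed $\max\{\langle q,\xi_0\rangle:|q|\le k',\ (-q,0)\in\partial H(0,p_0)\}$. As $\partial H(0,p_0)$ is closed, we may let $k'\downarrow k$. $\square$

### 3.2. Relaxation

**Proposition 3.2.** *There are bounded measurable $v_j(t)$ and Carathéodory functions $c_j(t,x)$, $|x|\le\varepsilon_0$, $j=0,1,\dots$, each $|c_j|$ having a summable majorant, such that $v_0=0$, $c_0=k(t)|x|$ and, for almost every $t$ and all $x,p$,*

$$L(t,x,v_j(t))\le c_j(t,x),\qquad H_N(t,x,p):=\max_{j\le N}\big(\langle p,v_j(t)\rangle-c_j(t,x)\big)\uparrow H(t,x,p).$$

*Proof.* The sets $\{(v,L(t,\cdot,v)):L(t,0,v)<\infty\}$ define a mapping with measurable graph from $[0,T]$ into the separable Banach space $\mathbb R^n\times C(B(0,\varepsilon_0))$. Such a mapping has a sequence of measurable selections dense in each of its values [3, Theorem III.22]. For each selection and each integer $i$, replace the selection by $(0,k(t)|x|)$ wherever its norm exceeds $i$. The resulting countable family, together with $(v_0,c_0)$, has the required properties. $\square$

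In particular $H$ is a normal integrand for $|x|\le\varepsilon_0$. Therefore $t\mapsto S(t,p(t))$ is measurable for measurable $p(\cdot)$ [12, Theorem 14.56].

Fix $N$. A *relaxed pair* $(x,\alpha)$ consists of measurable $\alpha_j(t)\ge0$, $j\le N$, with $\sum\alpha_j=1$, and an arc with $\dot x=\sum\alpha_jv_j$. Set

$$c(\alpha,y)=\int_0^T\sum_j\alpha_j(t)c_j(t,y(t))\,dt,\qquad y\in\mathcal C,\quad\|y\|\le\varepsilon_0.$$

This function is jointly continuous if $\alpha$ carries the weak\* topology of $L^\infty$.

**Proposition 3.3.** *Every relaxed pair with $\|x\|<\varepsilon_0$ satisfies $\ell(Ax)+\varphi(x)+c(\alpha,x)\ge0$, provided $\ell$ and $\varphi$ are continuous.*

*Proof.* Take $\alpha^i\to\alpha$ weak\* with components equal to $0$ or $1$. The corresponding arcs with $x^i(0)=x(0)$ converge uniformly to $x$. For large $i$ we have $0\le J(x^i)\le\ell(Ax^i)+\varphi(x^i)+c(\alpha^i,x^i)$, and we pass to the limit. $\square$

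### 3.3. Linked sets

Let $f$ and $K$ be as in the definition of linking.

**Proposition 3.4.** (i) *If there is a continuous field of unit vectors $\xi(b)$ on $\mathbb R^d\setminus K$ with $f(\xi(b))\le\langle b,\xi(b)\rangle$, then $K$ is linked with $f$.*

(ii) *If there is a continuous field of unit vectors $\xi(b)$ on $K$ with $f(\xi(b))>\langle b,\xi(b)\rangle$, then some pair with $r=d$ avoids $K$.*

*Proof.* (i) Suppose $(w,u)$ avoids $K$. Extend $\xi\circ w$ from the zero set of $u$ to a continuous $\zeta:B^d\times B^r\to B^d$. Let $\operatorname{pr}$ be the projection onto $B^r$. By Brouwer's theorem the mapping $(e,y)\mapsto(\zeta(e,y),\operatorname{pr}(y+u(e,y)))$ has a fixed point. There $u=0$ by (a), so $e=\xi(w)$. This contradicts (b).

(ii) Extend $\xi$ to a continuous unit field satisfying the same strict inequality on a compact neighborhood $U$ of $K$. Take a continuous $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $K$ and to $0$ outside $U$. For a large $R$ put

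$$w(e,y)=b=4Ry,\qquad u(e,y)=2\chi(b)\xi(b)-4y-e.$$

Then (a) holds. Let $u=0$, that is, $e=2\chi(b)\xi(b)-b/R$. For $b\in K$ this would give $|e|>1$, so (c) holds.

Let also $|e|=1$. If $b\notin U$, then $\langle b,e\rangle=-R<f(e)$. If $b\in U$, then $|2\chi(b)-1|\le|b|/R$, so $|e-\xi(b)|\le2|b|/R$. For large $R$ this gives (b), by compactness of $U$. $\square$

**Corollary 3.5.** *A union of finitely many disjoint nonempty compact convex sets $K_i$ is linked with $f$ if and only if $f\le\sigma_{K_i}$ for some $i$.*

*Proof.* If $f\le\sigma_{K_i}$, apply (i) with $\xi(b)$ pointing from the nearest point of $K_i$ to $b$. Otherwise choose unit vectors $\xi_i$ with $f(\xi_i)>\sigma_{K_i}(\xi_i)$ and apply (ii) with $\xi=\xi_i$ on $K_i$. $\square$

**Remark 3.6.** A linked set need not contain a convex linked set. Let $f(x)=(x_1^2-x_2^2)/|x|$ on $\mathbb R^2$. Then $K=\partial f(0)$ is the image of the unit circle under $\nabla f$, an astroid. For $b\notin K$, zero is a regular value of $f-\langle b,\cdot\rangle$ on the circle, and this function takes both signs. The midpoints of the arcs where it is negative form a finite covering of each component of $\mathbb R^2\setminus K$. The inner component is simply connected, and over the outer one there is a single sheet. So Proposition 3.4(i) applies. Yet the nonempty convex subsets of $K$ are points, and none of them is linked with $f$.

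## 4. Proof of Theorem 2.2

We may suppose that $\ell$ and $\varphi$ are globally $\kappa$-Lipschitz. Assume that the compact set $K$ contains no multiplier with $q(t)\in S(t,p(t))$ a.e. We shall construct a pair avoiding $K$ for $f=\ell^+$.

### 4.1. Reduction of the problem

Put $R=\kappa\|A\|+\kappa+\|k\|_1+1$. Let $\mathcal M$ be the ball of radius $R$ in $\mathcal C^*$ with the weak\* topology, and let $\mathcal M_0$ be its closed subset defined by (1). Write $p_m(t)=m([0,t])$. By Helly's theorem, if $m_i\to m$ in $\mathcal M$, then $p_{m_i}\to p_m$ a.e. along a subsequence. For $m\in\mathcal M_0$ and any arc $x$,

$$\langle m,x\rangle=-\int_0^T\langle p_m,\dot x\rangle\,dt.\tag{6}$$

Let $\varphi^\circ$ be the support function of $\partial_c\varphi(0)$. For $|b|\le\kappa$, $m\in\mathcal M_0$ and $\xi\in\mathcal C$ set

$$a(b,m,\xi)=\langle b,A\xi\rangle+\varphi^\circ(\xi)-\langle m,\xi\rangle+\int_0^T\rho(t,p_m(t),\xi(t))\,dt.$$

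By Proposition 3.1 and Fatou's lemma, $a$ is upper semicontinuous. As a function of $\xi$ it is either identically $-\infty$ or the support function of the convex weak\* compact set

$$A^*b+\partial_c\varphi(0)+\{q\,dt:\ q(t)\in S(t,p_m(t))\text{ a.e.}\}-m.$$

If $a(b,m,\cdot)\ge0$, this set contains zero, so $b$ is a multiplier and $b\notin K$. The pairs $(b,m)$ with $a(b,m,\cdot)\ge0$ form a compact set. Hence for some $\delta>0$ none of them belongs to

$$Z=\{(b,m)\in\kappa B^d\times\mathcal M_0:\ \operatorname{dist}(b,K)\le\delta\}.$$

By homogeneity and compactness, $Z$ is covered by finitely many open subsets of $\kappa B^d\times\mathcal M$ of the form $\{m\notin\mathcal M_0\text{ or }a(b,m,\xi_i)<-2\kappa\}$. Add the complement of $Z$, with $\xi_0=0$, and combine the $\xi_i$ by a subordinate partition of unity. Since $a$ is convex in $\xi$, we get a continuous mapping $\xi:\kappa B^d\times\mathcal M\to\mathcal C$ with

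$$a(b,m,\xi(b,m))\le0\ \text{ if }m\in\mathcal M_0,\qquad a(b,m,\xi(b,m))<-2\kappa\ \text{ on }Z.\tag{7}$$

Below $\xi$ stands for $\xi(b,m)$. Put $\Xi=\max\|\xi(b,m)\|$ and $C=2\kappa+2R\Xi+1$.

Fix $N$ and $0<\lambda<\varepsilon_0/C$. Let $\mathcal X$ be the compact convex set of relaxed pairs with $\|x\|\le C\lambda$, and let $\Omega=\kappa B^d\times\mathcal M\times\mathcal X$. For $e\in B^d$ and two points $\omega=(b,m,x,\alpha)$, $\omega'=(b',m',x',\alpha')$ of $\Omega$ set

$$\Psi(e,\omega,\omega')=\langle b'-b,Ax-\lambda e\rangle+\langle m'-m,x-\lambda\xi\rangle+\langle m,x-x'\rangle+c(\alpha,x)-c(\alpha',x).$$

The function $\Psi$ is continuous, affine in $\omega'$, and zero when $\omega'=\omega$. It is modelled on the Nikaidô–Isoda function of a game [11]. We call $(e,\omega)$ an *equilibrium* if $\Psi(e,\omega,\cdot)\le0$ on $\Omega$.

### 4.2. Analysis

**1.** Let $(e,\omega)$ be an equilibrium and $z=x-\lambda\xi$. Varying $b'$ and $m'$ separately gives

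$$\langle b,Ax-\lambda e\rangle=\kappa|Ax-\lambda e|,\qquad\langle m,z\rangle=R\|z\|.\tag{8}$$

Varying the remaining components shows that $(x,\alpha)$ minimizes over $\mathcal X$ the affine function

$$(x',\alpha')\mapsto\langle m,x'\rangle+c(\alpha',x).\tag{9}$$

By the first relation in (8), $\ell(Ax)\le\ell(\lambda e)+\langle b,Ax-\lambda e\rangle$. So Proposition 3.3 yields

$$0\le\ell(\lambda e)-\lambda\langle b,e\rangle+\langle b,Ax\rangle+\varphi(x)+c(\alpha,x).\tag{10}$$

Compare $(x,\alpha)$ in (9) with $x'=0$, $\alpha'=(1,0,\dots,0)$ and use (8):

$$c(\alpha,x)\le\|k\|_1\|x\|-\langle m,x\rangle\le(\|k\|_1-R)\|x\|+2R\Xi\lambda.$$

Together with (10) this gives $\|x\|\le(2\kappa+2R\Xi)\lambda<C\lambda$.

**2.** The norm constraint in $\mathcal X$ is therefore inactive, and $(x,\alpha)$ minimizes (9) over all relaxed pairs. Adding constants to $x'$ shows that $m\in\mathcal M_0$. By (6) the minimum equals $-\int_0^TH_N(t,x,p_m)\,dt$, whence

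$$c(\alpha,x)=-\lambda\langle m,\xi\rangle-R\|z\|-\int_0^TH_N(t,x,p_m)\,dt.$$

We also have

$$\langle b,Ax\rangle+\varphi(x)\le\lambda\langle b,A\xi\rangle+\varphi(\lambda\xi)+(\kappa\|A\|+\kappa)\|z\|,$$

and $(R-\kappa\|A\|-\kappa)\|z\|\ge\int_0^Tk|z|\,dt$. Substituting in (10) and dividing by $\lambda$, we obtain $F_{\lambda,N}(e,b,m)\ge0$, where

$$F_{\lambda,N}=\frac{\ell(\lambda e)}\lambda-\langle b,e\rangle+\langle b,A\xi\rangle+\frac{\varphi(\lambda\xi)}\lambda-\langle m,\xi\rangle+\int_0^T\rho_{\lambda,N}(t,p_m(t),\xi(t))\,dt,$$

$$\rho_{\lambda,N}(t,p,\zeta)=\max_{|\eta|\le C}\big(-\lambda^{-1}H_N(t,\lambda\eta,p)-k(t)|\eta-\zeta|\big).$$

Since $H_N\ge-c_0$, we have $\rho_{\lambda,N}(t,p,\zeta)\le k(t)|\zeta|$. The function $F_{\lambda,N}$ is continuous in $(e,b,m)$ and nonincreasing in $N$.

**3.** Consider the compact set

$$P=\{(e,b,m)\in B^d\times\kappa B^d\times\mathcal M_0:\ \operatorname{dist}(b,K)\le\delta\ \text{ or }\ \langle b,e\rangle\ge\ell^+(e)+\delta\}.$$

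We claim that $F_{\lambda,N}<0$ on $P$ for some $\lambda$ and $N$.

Suppose not. Then for each $\lambda$ the nested compact sets $P\cap\{F_{\lambda,N}\ge0\}$ have a common point. A maximum over a compact set commutes with a decreasing limit of continuous functions. So $\rho_{\lambda,N}$ decreases to the function $\rho_\lambda$ defined by the same formula with $H$ in place of $H_N$. By monotone convergence, the inequality at the common point holds with $\rho_\lambda$.

Choose $\lambda_i\downarrow0$ so that these points $(e_i,b_i,m_i)$ converge to some $(e,b,m)\in P$ and $p_{m_i}\to p_m$ a.e. Write $\xi^i=\xi(b_i,m_i)$. Applying (5) to convergent subsequences of maximizers $\eta$, we get for almost every $t$

$$\limsup_i\rho_{\lambda_i}(t,p_{m_i}(t),\xi^i(t))\le\sup_\eta\big(\rho(t,p_m(t),\eta)-k(t)|\eta-\xi(t)|\big)=\rho(t,p_m(t),\xi(t)).$$

Fatou's lemma now gives $0\le\ell^+(e)-\langle b,e\rangle+a(b,m,\xi)$. Since $\ell^+(e)-\langle b,e\rangle\le2\kappa$, this contradicts (7) under either alternative in the definition of $P$.

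Fix $\lambda$ and $N$ as in the claim. By step 2, all equilibria lie in the open set

$$O=\{(e,\omega)\in B^d\times\Omega:\ \operatorname{dist}(b,K)>\delta,\ \ \langle b,e\rangle<\ell^+(e)+\delta\}.$$

**4.** It remains to pass to finite dimension. We adapt the usual proof of Ky Fan's inequality [6]. The complement of $O$ is compact and contains no equilibria, so it is covered by finitely many open sets $O_i=\{\Psi(\cdot,\cdot,\omega_i)>0\}$, $i\ge1$. Let $\theta_0,\theta_1,\dots$ be a partition of unity subordinate to $O,O_1,\dots$, and put

$$g(e,\omega)=\theta_0(e,\omega)\,\omega_1+\sum_{i\ge1}\theta_i(e,\omega)\,\omega_i.$$

If $g(e,\omega)=\omega$, then $(e,\omega)\in O$. Indeed, otherwise $\theta_0=0$ and $0=\Psi(e,\omega,\omega)=\sum\theta_i\Psi(e,\omega,\omega_i)>0$.

Identify the polytope $Y=\operatorname{conv}\{\omega_i\}$ affinely with a polytope in the interior of some $B^r$. Let $\operatorname{pr}$ be the projection of $B^r$ onto $Y$, and let $b(\omega)$ be the first component of $\omega$. Define

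$$u(e,y)=g(e,\operatorname{pr}y)-y,\qquad w(e,y)=b(\operatorname{pr}y)-\delta e.$$

Condition (a) holds because $|g|<1$. If $u(e,y)=0$, then $y\in Y$ is a fixed point of $g(e,\cdot)$, so $(e,y)\in O$. This gives (b) and (c). Thus $K$ is not linked with $\ell^+$, and the theorem is proved. $\square$

## 5. Proofs of other theorems

### 5.1. Proof of Theorem 2.3

Assume $\ell(0)=0$, and let $(w,u)$ avoid $K$ for $f=\ell^-$. Put $D=d+r$. For $x\in\mathbb R^D$ let $x'$ denote its first $d$ coordinates.

**1.** There are a polynomial mapping $W:\mathbb R^D\to\mathbb R^D$ and a $\gamma>0$ such that

$$W(B^D)\cap(K\times\{0\})=\emptyset,\qquad\langle W(\pi),\pi\rangle\le\ell^-(\pi')-2\gamma\quad\text{if }|\pi|=1.\tag{11}$$

Indeed, $W_0(e,y)=(w-C_2|u|e,\ C_1u)$ does not meet $K\times\{0\}$ for positive $C_1,C_2$. Consider the inequality $\langle W_0(e,y),(e,y)\rangle<\ell^-(e)$. By (a) it holds for $|y|=1$ if $C_1$ is large, whatever $C_2$. By (b) and compactness it then holds for $|e|=1$ if $C_2$ is large. Compose $W_0$ with the radial homeomorphism of $B^D$ onto $B^d\times B^r$, use homogeneity, and approximate uniformly by a polynomial mapping.

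Our aim is a Hamiltonian whose limiting subgradients in $x$ are those of $\langle W(\pi),x\rangle$, where $\pi$ is a component of the adjoint variable. That function is not convex in $\pi$. We shall add a convexifying term that oscillates so fast in an auxiliary variable that bounded subgradients occur only where the term almost vanishes.

**2.** Choose $M>0$ so that $\pi\mapsto\langle W(\pi),e\rangle+M|\pi|^2$ is convex on $B^D$ for all unit vectors $e$. Define a continuous function $g$ on $\mathbb R$ by

$$g(\tau)=3\big(\theta\tau+(1-\theta)\tau^{2l+1}\big)\ \text{ for }|\tau|\le1,\qquad g(\tau+2)=-g(\tau).$$

Take $\theta\in(0,1)$ so small and $l$ so large that the mean value $\mu$ of $g^2$ satisfies $MD\mu\le\gamma$. The function $g$ has corners where $g=\pm3$, and $|g'|\ge3\theta$ elsewhere.

Take a smooth $\eta\ge0$ vanishing outside $(-1,1)$ with $\sum_{j\in\mathbb Z}\eta(\tau+j)^2=1$. For $x\in\mathbb R^D\setminus\{0\}$ set $\eta_j(x)=\eta(\log_2|x|+j)$. Call $j$ *active* at $x$ if $\eta_j(x)\ne0$. At most two indices are active, they are consecutive, and they satisfy

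$$4^{-j}<4|x|^2.\tag{12}$$

The products $|x|\,|\nabla\eta_j(x)|$ are uniformly bounded.

Let $y=(y^0,y^1)\in\mathbb R^D\times\mathbb R^D$, and let $[j]\in\{0,1\}$ be the parity of $j$. For $\pi\in B^D$ and $x\ne0$ define vectors $\Delta_j\in\mathbb R^D$ and a function $h$ by

$$\Delta_{ji}=\pi_i-\frac{x_i}{|x|}-g\big(4^jy_i^{[j]}\big),\qquad h(x,y,\pi)=\langle W(\pi),x\rangle+M|x|\sum_j\eta_j(x)^2|\Delta_j|^2.$$

Set $h(0,y,\pi)=0$. Then $h$ is continuous, convex in $\pi$, and locally Lipschitz where $x\ne0$. As $|\Delta_{ji}|\le5$, its gradient in $x$ is bounded. So $h(\cdot,y,\pi)$ is Lipschitz with a constant $C$ independent of $(y,\pi)$. Put

$$h^*(x,y,v)=\max_{|\pi|\le1}\big(\langle\pi,v\rangle-h(x,y,\pi)\big).$$

We have $h^*(x,y,v)\le|v|+C|x|$, with equality at $x=0$.

**3.** The state of our problem is $X=(x,z,y,s)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^{2D}\times\mathbb R$, so $n=4D+1$. Velocities are $V=(v_x,v_z,v_y,v_s)$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^{2D}$, and take a Lipschitz $\beta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Set

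$$L(X,V)=C|v_x|+|v_y-\mathbf 1|_1+\beta(|x|v_s)\big(|v_z|+C|x|\big)+\big(1-\beta(|x|v_s)\big)h^*(x,y,v_z),$$

$$\varphi(X(\cdot))=|z(0)|_1+|z(1)|_1,\qquad\bar X(t)=(0,0,t\mathbf 1,0).$$

Near any point with $x=0$ the factor $\beta(|x|v_s)$ equals $1$. Hence $L$ is locally Lipschitz everywhere.

The minimum over $v_s$ of the sum of the last two terms of $L$ is $h^*(x,y,v_z)$. So for $p=(p_x,\pi,p_y,p_s)$,

$$H(X,p)=h(x,y,\pi)+\langle p_y,\mathbf 1\rangle\tag{13}$$

if $|p_x|\le C$, $|\pi|\le1$, $p_y\in[-1,1]^{2D}$ and $p_s=0$. Otherwise $H=+\infty$.

**4.** We show that $\bar X(\cdot)$ is a strong local minimum. Clearly $J(\bar X(\cdot))=0$. Given an arc $X(\cdot)$, put $x_0=x(0)$ and $\pi=x_0/|x_0|$, with $\pi=0$ if $x_0=0$. Then

$$L(X,\dot X)\ge C|\dot x|+|\dot y-\mathbf 1|_1+\langle\pi,\dot z\rangle-h(x,y,\pi).$$

The term $\varphi$ compensates for $\int\langle\pi,\dot z\rangle\,dt$, and $C\int|\dot x|\,dt$ compensates for replacing $x(t)$ by $x_0$ in $h$. Writing $I=\int_0^1|\dot y-\mathbf 1|_1\,dt$, we get

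$$J(X(\cdot))\ge\ell(x_0')+I-\int_0^1h(x_0,y(t),\pi)\,dt.\tag{14}$$

If $x_0=0$, the right side is nonnegative. Let $x_0\ne0$.

A primitive of $g^2-\mu$ has oscillation at most $18$. For a scalar arc $\psi$, the decomposition $1=\dot\psi+(1-\dot\psi)$ therefore gives

$$\int_0^1g^2(4^j\psi(t))\,dt\le\mu+18\cdot4^{-j}+9\int_0^1|\dot\psi-1|\,dt.$$

With our choice of $\pi$ we have $\Delta_{ji}=-g(4^jy_i^{[j]}(t))$ in (14). By (12),

$$\int_0^1h(x_0,y(t),\pi)\,dt\le\langle W(\pi),x_0\rangle+M|x_0|\big(D\mu+72D|x_0|^2+9I\big).$$

Since $\ell$ is Lipschitz, $\ell(x_0')\ge\ell^-(x_0')-o(|x_0|)$. Using (11), we arrive at

$$J(X(\cdot))\ge\gamma|x_0|-o(|x_0|)+(1-9M|x_0|)I.$$

This is nonnegative when $|x_0|$ is small.

**5.** Next we claim that, at every point $(X,p)$ with $x=0$, each element of $\partial H(X,p)$ has $x$-component $W(\pi)$ and $z$-component $0$.

Let $\zeta$ be the $X$-component of a Fréchet subgradient of $H$ at an arbitrary point. By (13) it is a Fréchet subgradient of $X\mapsto h(x,y,\pi)$. In particular $\zeta_z=0$ and $|\zeta_x|\le C$. It suffices to show that $\zeta_x-W(\pi)\to0$ when $x\to0$ and $\zeta$ stays bounded.

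Suppose first that $x\ne0$, and let $j$ be active. The variable $y_i^{[j]}$ enters $h$ only through $M|x|\eta_j^2\Delta_{ji}^2$. At a corner of $g$ we have $g=\pm3$, while $|\pi_i-x_i/|x||\le2$. So there this term has a positive left derivative and a negative right derivative, and hence no Fréchet subgradient. Thus we are not at a corner, and

$$|\zeta|\ge6\theta M\,4^j|x|\,\eta_j^2|\Delta_{ji}|.$$

By (12), $\eta_j^2|\Delta_j|=O(|x|)$. As $\Delta_j$ is bounded, also $\eta_j|\Delta_j|^2\to0$. For fixed $y$ and $\pi$ the function $h$ is smooth in $x\ne0$, so $\zeta_x=\nabla_xh$ and

$$|\zeta_x-W(\pi)|\le\text{const}\sum_j\big(\eta_j|\Delta_j|^2+\eta_j^2|\Delta_j|\big)\to0.$$

Suppose now that $x=0$. Fix a unit vector $e$ and a small $\lambda>0$. The function $g$ takes every value in $[-3,3]$ on each interval of length $4$, and the indices active at $\lambda e$ have different parities. By (12) there is a $y_\lambda=y+O(\lambda^2)$ such that $\Delta_j=0$ at $(\lambda e,y_\lambda,\pi)$ for all active $j$. Then $h(\lambda e,y_\lambda,\pi)=\lambda\langle W(\pi),e\rangle$. Letting $\lambda\downarrow0$ gives $\langle\zeta_x,e\rangle\le\langle W(\pi),e\rangle$ for all $e$, so $\zeta_x=W(\pi)$. The claim follows.

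Since $|\zeta_x|\le C$ and $\zeta_z=0$, horizon subgradients have zero $x$- and $z$-components. Hence the claim holds for $\partial_cH$ as well.

**6.** Let $b,\nu,q,p$ satisfy (1) and (3). The measure $\nu$ has only $z$-components and is concentrated at $0$ and $1$. By step 5, $q_z=0$, so the $z$-component of $p(t)$ is a constant $\pi\in B^D$ on $[0,1)$. Again by step 5, $q_x=-W(\pi)$ a.e. The $x$-component of (1) now reads $(b,0)=W(\pi)$. By (11), $b\notin K$. $\square$

**Remark 5.1.** The integrand above is not coercive, and its convexification uses arbitrarily large velocities. If $\beta(|x|v_s)$ is replaced by $\beta(v_s)$, neither $H$ nor steps 4–6 change. The new integrand is continuous and is Lipschitz near $(\bar X(t),\dot{\bar X}(t))$. Its convexification near these points uses only bounded velocities.

### 5.2. Proof of Theorem 2.1

We need a piecewise linear function that is not linked with its own limiting subdifferential. Consider three disjoint segments in $\mathbb R^3$,

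$$K_1=[-4,4]\times\{1\}\times\{-1\},\quad K_2=\{-1\}\times[-4,4]\times\{1\},\quad K_3=\{1\}\times\{-1\}\times[-4,4].$$

Their support functions are

$$f_1=4|x_1|+x_2-x_3,\qquad f_2=4|x_2|+x_3-x_1,\qquad f_3=4|x_3|+x_1-x_2.$$

The open wedges $U_1=\{x_2>0>x_3\}$, $U_2=\{x_3>0>x_1\}$, $U_3=\{x_1>0>x_2\}$ are disjoint. Set

$$f(x)=\min\{f_i(x):\ x\notin U_i\}.$$

If $x\ne0$ lies on the boundary of $U_i$, then $f_j(x)<f_i(x)$ for some $j$ with $x\notin\operatorname{cl}U_j$. By cyclic symmetry it is enough to check this for $i=1$:

- if $x_2=0>x_3$, or if $x=(x_1,0,0)$ with $x_1>0$, take $j=2$; here $f_1-f_2=4|x_1|+x_1-2x_3>0$;
- if $x_3=0<x_2$, or if $x=(x_1,0,0)$ with $x_1<0$, take $j=3$; here $f_1-f_3=4|x_1|-x_1+2x_2>0$.

Consequently, near any $x\ne0$ the function $f$ is the minimum of the fixed family $\{f_i:x\notin\operatorname{cl}U_i\}$. So $f$ is Lipschitz, positively homogeneous and piecewise linear, and its Fréchet subgradients at nonzero points lie in $K=K_1\cup K_2\cup K_3$. It has no Fréchet subgradients at zero, because $f(\pm1,0,0)=-1$. Hence $\partial f(0)\subset K$.

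At $(0,1,-1)\in U_1$ we have $f_1=2$ and $f=f_2=f_3=3$. By symmetry none of the $f_i$ majorizes $f$. By Proposition 3.4(ii), applied as in Corollary 3.5, some pair with $r=3$ avoids $K$.

Apply the construction of 5.1 to $f$ and $K$. It gives $D=6$ and $n=25$. Take as the end point cost the function $f(x(0)')+|z(0)|_1+|z(1)|_1$. Its terms depend on separate variables, so its limiting subdifferential is the product of theirs. An arc $p(\cdot)$ as in the statement would therefore give $b\in\partial f(0)\subset K$ satisfying (1) and (3). This is excluded by step 6 of 5.1. $\square$

We have not tried to minimize $n$, and we do not know whether a function of two variables can play the role of $f$.

### 5.3. Proof of Theorem 2.4

Part (i) follows from Theorem 2.2 and Corollary 3.5.

To prove (ii), fix $0<\tau<T/3$. Let $L_\tau=L$ for $t\in[\tau,T-\tau]$. For other $t$ let $L_\tau(t,x,0)=k(t)|x|$, and $L_\tau(t,x,v)=+\infty$ if $v\ne0$. This integrand satisfies (A₂) and (A₃) with the same $k$. For small $\varepsilon>0$ put

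$$\ell_N(a)=\min_{|a'|\le\varepsilon}\big(\ell(a')+N|a-a'|\big),$$

and let $J_\tau$ be the functional built from $\ell_N$, $\varphi$ and $L_\tau$.

Let $e_i$ be the coordinate vectors and $\kappa$ a Lipschitz constant of $\varphi$. Since $L$ is finite and continuous in $x$, there are a constant $C_\tau\ge0$ and sets $E_0\subset[0,\tau]$, $E_1\subset[T-\tau,T]$ of positive measure on which $L(t,x,\pm e_i)\le C_\tau$ for $|x|\le\varepsilon_0$.

Suppose $\|x\|\le\varepsilon$ and $J_\tau(x)<\infty$. Then $x$ is constant on both end intervals. Let $a'$ give the minimum in $\ell_N(a)$ for $a=Ax$. Change $x$ on the end intervals into an arc $\tilde x$ with $A\tilde x=a'$, by moving along coordinate directions at unit speed during subsets of $E_0$ and $E_1$ and resting otherwise. The total time of motion is $|a-a'|_1$, so this is possible for small $\varepsilon$. Also $\|\tilde x-x\|\le|a-a'|\le3\varepsilon$. By (A₃),

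$$0\le J(\tilde x)\le J_\tau(x)\qquad\text{if }N\ge N_0:=\kappa+\|k\|_1+\sqrt{2n}\,C_\tau.$$

Taking $x=0$ gives $\ell_N(0)=0$, and in particular $\ell(a')\ge-N_0|a'|$ for $|a'|\le\varepsilon$. So zero is a strong local minimum of $J_\tau$.

Fix $N>N_0$. As $a\to0$, the minimizers satisfy $a'\to0$ and $\ell(a')\to0$. The argument of Proposition 3.1 then gives $\partial_c\ell_N(0)\subset\operatorname{conv}\partial\ell(0)$. By part (i) there are $b_\tau\in\operatorname{conv}\partial\ell(0)$ and corresponding $\nu_\tau,q_\tau,p_\tau$ satisfying (1), with $|q_\tau|\le k$ and $q_\tau(t)\in S(t,p_\tau(t))$ a.e. on $[\tau,T-\tau]$.

The Weierstrass condition gives $\langle p_\tau(t),\pm e_i\rangle\le L(t,0,\pm e_i)$ a.e. on $[T/3,2T/3]$. The variation of $p_\tau$ on $[0,T)$ is at most $\kappa+\|k\|_1$. Hence $p_\tau$ and $b_\tau$ are bounded uniformly in $\tau$. Along a sequence $\tau\downarrow0$ we have $b_\tau\to b$, $\nu_\tau\to\nu$ weak\*, $q_\tau\to q$ weakly in $L^1$, and $p_\tau\to p$ a.e. The limits satisfy (1), and $b$ lies in the closed convex hull of $\partial\ell(0)$. By Proposition 3.1 and Fatou's lemma,

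$$\int_0^T\langle q,\xi\rangle\,dt\le\int_0^T\rho(t,p(t),\xi(t))\,dt$$

for all bounded measurable $\xi$. It follows that $q(t)\in S(t,p(t))$ a.e. $\square$

## REFERENCES

[1] D. N. BESSIS, YU. S. LEDYAEV, R. B. VINTER. Dualization of the Euler and Hamiltonian inclusions. *Nonlinear Anal.* **43** (2001), 861–882.

[2] A. BRESSAN. On the intersection of a Clarke cone with a Boltyanskii cone. *SIAM J. Control Optim.* **45** (2007), 2054–2064.

[3] C. CASTAING, M. VALADIER. Convex Analysis and Measurable Multifunctions. Lecture Notes in Math., vol. **580**. Berlin, Springer, 1977.

[4] F. H. CLARKE. Optimization and Nonsmooth Analysis. New York, Wiley, 1983.

[5] F. H. CLARKE. Necessary Conditions in Dynamic Optimization. *Mem. Amer. Math. Soc.* **173**, 816 (2005).

[6] K. FAN. A minimax inequality and applications. In: Inequalities III. New York, Academic Press, 1972, 103–113.

[7] A. D. IOFFE. Euler–Lagrange and Hamiltonian formalisms in dynamic optimization. *Trans. Amer. Math. Soc.* **349** (1997), 2871–2900.

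[8] A. D. IOFFE. On necessary conditions in the generalized Bolza problem. *Serdica Math. J.* **49** (2023), 9–32.

[9] A. D. IOFFE, R. T. ROCKAFELLAR. The Euler and Weierstrass conditions for nonsmooth variational problems. *Calc. Var. Partial Differential Equations* **4** (1996), 59–87.

[10] P. D. LOEWEN, R. T. ROCKAFELLAR. New necessary conditions for the generalized problem of Bolza. *SIAM J. Control Optim.* **34** (1996), 1496–1511.

[11] H. NIKAIDÔ, K. ISODA. Note on non-cooperative convex games. *Pacific J. Math.* **5** (1955), 807–815.

[12] R. T. ROCKAFELLAR, R. J.-B. WETS. Variational Analysis. Berlin, Springer, 1998.

[13] H. J. SUSSMANN. A strong version of the Łojasiewicz maximum principle. In: Optimal Control of Differential Equations (ed. N. H. Pavel). New York, Dekker, 1994.

[14] H. J. SUSSMANN. On the validity of the transversality condition for different concepts of tangent cone to a set. In: Proc. 45th IEEE Conference on Decision and Control, 2006.

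[15] R. B. VINTER. The Hamiltonian inclusion for nonconvex velocity sets. *SIAM J. Control Optim.* **52** (2014), 1237–1250.
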